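\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ob}{\overline{\beta}}

\begin{document}

\title{Structured, Sparse Regression\\ without Examining Every Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A known hierarchy among $M$ covariates lowers the risk of sparse regression. It has also been proposed as a way to lower the cost, because a search can move from parents to children and ignore most covariates. We determine how far the two savings can be had together. Consider $n$ observations of independent Gaussian covariates, arranged in a $\Delta$-ary hierarchy with $h$ generations. At most $k$ coefficients are nonzero, and none exceeds an ancestor in magnitude by more than a factor $\mu$. For estimators that adaptively examine $T$ covariates, the governing quantity is
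\[
\psi=\mu^2k\log\Delta\left(1+\frac{\log h}{\log(T/k)}\right).
\]
For $C\le h\le k/2$, and for budgets from $C\mu^4\Delta k$ up to about $\sqrt M$, the minimax error is infinite when $n\le c\psi$ and is of order $\sigma^2\psi/n$ when $n\ge C\psi$. Here $\sigma^2$ is the noise variance and $c,C$ are absolute constants. The lower bound covers all algorithms and uses no complexity conjecture. The upper bound is attained by forward selection with look-ahead, at every signal to noise ratio, and it extends to an oracle inequality for arbitrary coefficient vectors.

\section{Introduction}

Sparse regression seeks a few useful covariates among many candidates. We consider the linear model $\y=\X\beta+\sigma\varepsilon$, with $n$ observations and $M$ candidates, of which about $k$ matter. When nothing else is known, the squared error of the best estimator is of order $\sigma^2k\log(M/k)/n$. Structural information can remove the logarithm. For example, suppose the covariates are the nodes of a binary tree, and a node can be active only when its parent is active. Then $n$ of order $k$ suffices, and the error is of order $\sigma^2k/n$, however large the tree is (Baraniuk et al., 2010).

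The statistical side of this subject is well developed. Huang, Zhang and Metaxas (2011) bound the error through the coding length of the sparsity pattern. Barik, Honorio and Tawarmalani (2017) give lower bounds for trees and other graphs. She, Wang and Jiang (2018) and Ye and Yang (2018) study minimax rates for hierarchical interactions. Fast algorithms are also available (Hegde, Indyk and Schmidt, 2015). However, they correlate the residual with every covariate, so their cost grows with $M$ even when their error does not.

Percival (2011) met this difficulty when he extended the sparsity pattern aggregate of Rigollet and Tsybakov (2011) to structured priors. His Metropolis algorithm needs on the order of $M$ steps merely to visit the candidates. He suggested that structure might reduce the effective size of $M$, in particular by letting the chain propose only children of the current model. He left the design of specialized algorithms open. This raises a question that does not depend on any one algorithm: how many covariates must be examined to obtain the statistical benefit of a hierarchy?

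In this paper we answer the question, up to absolute constants, for independent Gaussian covariates. A hierarchical support alone turns out to be useless for a limited search. What matters is the largest factor $\mu$ by which a coefficient may exceed one of its ancestors. Even when $\mu=1$, a search that examines $O(k)$ covariates of a binary hierarchy loses a factor $\log h$ in sample size and in error, where $h$ is the number of generations. Examining $kh^{\epsilon}$ covariates reduces that factor to $1/\epsilon$, and no method does better. To our knowledge these are the first matching bounds of this kind.

Several ingredients have precedents. Greedy searches that look a few generations down a tree were proposed by Duarte, Wakin and Baraniuk (2005) and La and Do (2006). Hao and Zhang (2014) use hierarchical forward selection to screen interactions. Choosing blocks by gain per unit cost follows Huang, Zhang and Metaxas (2011). Zhang (2011) showed that unrestricted greedy selection needs only $O(k)$ steps, and Tropp and Gilbert (2007) obtained independence by comparison with an auxiliary run. That rare noisy stretches make a tree search expensive is familiar from sequential decoding (Jacobs and Berlekamp, 1967) and from branching random walks (Pemantle, 2009). Our lower bound must also hide \emph{where} in the pattern such a stretch begins, which we achieve by regrafting a uniform random tree.

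Our setting differs from sparse recovery with specially constructed matrices (Gilbert et al., 2012) and from adaptive sensing (Soni and Haupt, 2014), since we cannot choose the design. Tan, Klusowski and Balasubramanian (2024) prove lower bounds for a class of greedy partitioning rules. Ours restrict only the number of covariates examined.

Section~\ref{sec:set} gives the setting and the measure of cost. Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:app} applies them to the Metropolis algorithm and to noiseless recovery. Section~\ref{sec:end} concludes. The appendices contain the implementation and the proofs.

\section{Sparsity Patterns under a Hierarchy}\label{sec:set}

\subsection{Settings}

We observe
\begin{align}
\y=\X\beta+\sigma\varepsilon,\qquad \X=[\x_1,\dots,\x_M],
\end{align}
where $\sigma\ge0$, and the entries of $\X\in\mathbb R^{n\times M}$ and $\varepsilon\in\mathbb R^n$ are independent $N(0,1)$ variables. This is the design of Percival's simulations. We write $\|\cdot\|$ for the Euclidean norm. The loss $\|\hb-\beta\|^2$ is both the estimation error and the excess prediction error on a new observation. For a set $A$, the vector $\beta_A$ agrees with $\beta$ on $A$ and is zero elsewhere. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

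A \emph{hierarchy} is a forest on the covariates with at most $\Delta\ge2$ roots, at most $\Delta$ children per node, and $h$ generations. It is \emph{complete} if generation $j$ has $\Delta^j$ nodes for each $j\le h$, so that $\Delta^h\le M\le2\Delta^h$. A \emph{pattern} is a set of covariates containing all ancestors of its members.

For $\mu\ge1$, we say that $\beta$ is \emph{$\mu$-hereditary} on a pattern $S$ if
\begin{align}\label{eq:her}
|\beta_v|\le\mu|\beta_u|\quad\text{whenever $v\in S$ and $u$ is an ancestor of $v$.}
\end{align}
Let $\Theta(k,\mu)$ be the set of vectors that are supported, and $\mu$-hereditary, on some pattern of size at most $k$. Coefficients that decay along each path satisfy (\ref{eq:her}) with $\mu=1$, as do coefficients equal to $\pm1$. Every vector whose support is a pattern satisfies it for some $\mu$. Related constraints on magnitudes appear in Bien, Taylor and Tibshirani (2013).

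\subsection{Computation}

An estimator has \emph{budget} $T$ if it works as follows. It receives $\y$. It then requests at most $T$ columns of $\X$, one at a time, and finally reports any vector $\hb\in\mathbb R^M$. Each request may depend on everything seen so far. The estimator may randomize, may use unlimited computation, and may know $\sigma$, $k$, $\mu$ and the hierarchy.

Define the minimax error
\begin{align}
R(T)=\inf\Big\{r:\ \sup_{\beta\in\Theta(k,\mu)}\PP\big(\|\hb-\beta\|^2>r\big)\le0.1\ \text{ for some $\hb$ with budget }T\Big\},
\end{align}
with $\inf\emptyset=\infty$. We use a quantile because the coefficients are unbounded. Each request takes at least one operation, so a lower bound on the budget is also a lower bound on running time.

\section{Forward Selection with Look-Ahead}\label{sec:est}

Fix an integer $L\ge1$. A \emph{branch} of a pattern $S$ is a nonempty connected set $B$, disjoint from $S$, such that $S\cup B$ is a pattern, $|B|\le k$, and $B$ meets at most $L$ generations. Put $K=\lceil200\mu^2k\rceil$ and start from $S=\emptyset$.

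\begin{enumerate}
\item Regress $\y$ on the covariates in $S$, and let $\res$ be the residual.
\item Find the branch $B$ that maximizes $|B|^{-1}\sum_{v\in B}(\x_v^T\res)^2$. Break ties by a fixed ordering of all sets.
\item Replace $S$ by $S\cup B$. Return to step 1 unless $|S|\ge K$ or no branch remains.
\end{enumerate}

The \emph{look-ahead estimator} $\hb^{LA}$ is the least squares fit on the final pattern. For $L=1$ this is orthogonal matching pursuit restricted to children of the current model. It does not use $\sigma$.

Only the first $L$ generations, and the covariates within $L$ generations below a pattern of size less than $K$, are ever examined. The budget is therefore at most
\begin{align}\label{eq:budget}
K(\Delta+\dots+\Delta^L)\le402\,\mu^2k\Delta^L .
\end{align}

\section{Theoretical Properties}\label{sec:theory}

\subsection{An Oracle Inequality}

Define
\[
\psi_L=\mu^2k\left(\log\Delta+\frac{\log\min(h,k)}{L}\right).
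\]

\begin{asm}\label{asm:n}
$n\ge C\psi_L$, for a sufficiently large absolute constant $C$.
\end{asm}

\begin{prp}\label{prp:up}
Suppose Assumption~\ref{asm:n} holds. For every hierarchy, every $\sigma\ge0$ and every $\beta\in\mathbb R^M$, with probability at least $0.98$,
\begin{align}
\|\hb^{LA}-\beta\|^2\le\min_S\left\{\|\beta-\beta_S\|^2+C\,\frac{\psi_L}{n}\big(\sigma^2+\|\beta-\beta_S\|^2\big)\right\}.
\end{align}
The minimum is over the patterns $S$ of size at most $k$ on which $\beta$ is $\mu$-hereditary.
\end{prp}

The factor $\sigma^2+\|\beta-\beta_S\|^2$ is the residual variance of the oracle model. Thus the prediction error of $\hb^{LA}$ is at most $1+C\psi_L/n$ times that of the oracle. Nothing is assumed about $\beta$ outside $S$.

\subsection{A Lower Bound for All Estimators}

\begin{asm}\label{asm:T}
The hierarchy is complete, $C\le h\le k/2$ for a sufficiently large absolute constant $C$, and $\Delta k\le T\le\Delta^{h/2}$.
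\end{asm}

Define
\begin{align}\label{eq:psi}
\psi=\mu^2k\log\Delta\left(1+\frac{\log h}{\log(T/k)}\right).
\end{align}

\begin{prp}\label{prp:low}
Suppose Assumption~\ref{asm:T} holds. Then $R(T)\ge c\sigma^2\psi/n$ for every $n$. If $n\le c\psi$, then $R(T)=\infty$, even when $\sigma=0$.
\end{prp}

For a deeper hierarchy, the proposition applies to the first $\lfloor k/2\rfloor$ generations. Indeed, columns with zero coefficients can be simulated by the estimator. The two propositions combine to give our main result.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{asm:T} holds and $T\ge C\mu^4\Delta k$. Then
\[
R(T)=\infty\quad\text{if }n\le c\psi,
\qquad\qquad
c\,\frac{\sigma^2\psi}{n}\le R(T)\le C\,\frac{\sigma^2\psi}{n}\quad\text{if }n\ge C\psi .
\]
The upper bound is attained by $\hb^{LA}$, using a number of arithmetic operations polynomial in $n$ and $T$.
\end{thm}

\subsection{Discussion of the Results}

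The three factors in (\ref{eq:psi}) have separate sources. The factor $k\log\Delta$ is, up to constants, the logarithm of the number of patterns. It is paid by least squares over all patterns of size $k$, which has error $O(\sigma^2k\log\Delta/n)$ once $n\ge Ck\log\Delta$, whatever $\mu$ may be.

The factor $\mu^2$ is the price of reaching large coefficients through smaller ancestors. It persists for budgets as large as $\Delta^{h/2}$. Letting $\mu\to\infty$ in Proposition~\ref{prp:low} shows that a restriction on magnitudes is necessary. If only the support is hierarchical, then for every $n$, every such search has unbounded error.

The last factor is the price of passing stretches of active covariates that look inactive by chance. For $\Delta=2$ and $\mu=1$ it gives the following orders, within the range of Theorem~\ref{thm:main}.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Budget $T$ & Sample size needed, and $nR(T)/\sigma^2$ & Look-ahead $L$\\
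\hline
$Ck$ & $k\log h$ & $1$\\
$k\log h$ & $k\log h/\log\log h$ & $\log\log h$\\
$kh^{\epsilon}$, $\epsilon\le1$ & $k/\epsilon$ & $\epsilon\log h$\\
\hline
\end{tabular}
\end{center}
Since $h$ is about $\log_2M$, a linear budget gives the rate $k\log\log M$. This lies between the unstructured rate $k\log(M/k)$ and the structured rate $k$. The loss is mild for shallow trees. When $h$ is of order $k$ it is a factor $\log k$.

Proposition~\ref{prp:up} also covers a directed acyclic graph with at most $\Delta$ sources and out-degrees at most $\Delta$. One retains a single parent for each node. Patterns and heredity in the graph then carry over to the resulting forest.

\section{Applications}\label{sec:app}

\subsection{The Metropolis Algorithm}

Consider a chain that starts from the empty model and proposes to add or remove one covariate at each step. After $T$ steps it has examined at most $T$ covariates. Proposition~\ref{prp:low} therefore applies to the resulting aggregate for every prior, temperature and proposal rule. This includes the chain suggested by Percival (2011), which adds children and removes leaves.

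For instance, take a binary hierarchy with $h=k/2$ and equal active coefficients. No such chain can have bounded error after $O(k)$ steps unless $n$ is at least of order $k\log k$. On the other hand, Percival's suggestion that hierarchy reduces the effective size of $M$ is correct in this example. There are more than $2^{k/2}$ covariates, and examining $k^{1+\epsilon}$ of them gives the full structured rate up to a factor of order $1/\epsilon$.

\subsection{Noiseless Recovery}

Let $\sigma=0$, under the hypotheses of Theorem~\ref{thm:main}. With $C\psi$ observations, $\hb^{LA}$ recovers any given $\beta\in\Theta(k,\mu)$ exactly with probability $0.98$. With $c\psi$ observations, no estimator with budget $T$ has bounded error. By comparison, $2k$ observations almost surely determine every $k$-sparse vector when all columns are available. The separation is thus caused entirely by the budget.

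\section{Conclusion}\label{sec:end}

We have found the trade-off between sample size, error and the number of covariates examined under a hierarchy. Forward selection attains it once the look-ahead is matched to the budget.

The results have limits. The proofs use independent Gaussian covariates, the constants are not sharp, and the estimator takes $k$ and $\mu$ as inputs. The bounds are shown to match only for complete hierarchies and the stated range of budgets. Finally, our estimator is greedy. We have not shown that a Metropolis approximation to the exponentially weighted aggregate attains the same trade-off.

\appendix

\section{Implementation of the Estimator}

Only step 2 needs comment. Consider the nodes outside $S$ that can belong to a branch. For such a node $v$ and $j\le k$, let $A_v(j)$ be the largest value of $\sum_{w\in B}(\x_w^T\res)^2$ over connected sets $B$ of $j$ such nodes with top node $v$. The array $A_v$ is obtained by merging the arrays of the children of $v$, at a cost of $O(k^2)$ per child. The best branch maximizes $A_u(j)/j$ over $j$ and over the nodes $u\notin S$ that are roots or have their parent in $S$.

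An iteration therefore costs $O(nT+k^2T)$ operations and one least squares fit. There are at most $K$ iterations.

\section{Proofs}

\subsection{Restricted Isometry}

Fix $\beta$ and a pattern $S^\circ$ attaining the minimum in Proposition~\ref{prp:up}. Treat the noise as an extra covariate, which is never selected. Thus $\widetilde\X=[\X,\varepsilon]$, $\theta=(\beta,\sigma)$ and $\y=\widetilde\X\theta$, and vectors in $\mathbb R^M$ are padded with a zero. Put
\[
e=\theta-\beta_{S^\circ},\qquad \|e\|^2=\sigma^2+\|\beta-\beta_{S^\circ}\|^2 .
\]
Write $\langle w,w'\rangle_n=\langle\widetilde\X w,\widetilde\X w'\rangle/n$, with seminorm $\|\cdot\|_n$. For a pattern $U$, let $V_U$ be the span of $e$ and the vectors supported on $U$. The following lemma is standard; compare Baraniuk et al.\ (2010).

\begin{lem}\label{lem:rip}
Under Assumption~\ref{asm:n}, with probability at least $0.99$, every pattern $U$ with $|U|\le2K$ satisfies
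\begin{align}\label{eq:rip}
|\langle w,w'\rangle_n-\langle w,w'\rangle|\le\delta\|w\|\|w'\|\qquad(w,w'\in V_U),
\end{align}
where $\delta=C\sqrt{K\log\Delta/n}\le1/2$.
\end{lem}

\begin{proof}
After a common root is added, a pattern of size $j-1$ is a rooted subtree with $j$ nodes of a $\Delta$-ary tree. There are at most $\binom{\Delta j}{j}\le(3\Delta)^j$ of these. Each $V_U$ has dimension $p\le2K+1$. The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). Take $x^2=CK\log\Delta$ and apply the union bound.
\end{proof}

For orthogonal $w,w'\in V_U$, inequality (\ref{eq:rip}) and $2\delta\|w\|\|w'\|\le\|w'\|^2/2+2\delta^2\|w\|^2$ give
\begin{align}\label{eq:pyth}
\|w\|_n^2-2\delta^2\|w\|^2\ \le\ \|w+w'\|_n^2\ \le\ \|w\|_n^2+2\|w'\|^2+2\delta^2\|w\|^2 .
\end{align}

\subsection{The Signal beyond the Look-Ahead}

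For an iteration that starts with pattern $S$ and residual $\res$, define
\[
D=S^\circ\setminus S,\qquad Q=\frac{\|\res\|^2}{n},\qquad g=\frac{\X^T\res}{n},\qquad \varrho=\max_{B}\frac{\|g_B\|^2}{|B|},
\]
where $B$ ranges over the branches of $S$.

For $v\in S^\circ$, let $\ob_v$ be the largest $|\beta_w|$ among $v$ and its descendants in $S^\circ$. Then $|\beta_v|\le\ob_v$, and $\ob$ is nonincreasing along each path. By (\ref{eq:her}), $|\beta_u|\ge\ob_v/\mu$ if $u=v$ or $u$ is an ancestor of $v$. Write $h'=\min(h,k)$ and
\[
\kappa=12\delta^2+\frac{64\mu^2k\log(1000h'\Delta^{2L})}{Ln}\le C\,\frac{\psi_L}{n}.
\]
Assumption~\ref{asm:n} lets us suppose that $\kappa\le1/10$.

Restricted isometry alone allows all of the interference to fall on one short stretch, hiding everything below it. The next lemma excludes this for most iterations.

\begin{lem}\label{lem:key}
With probability at least $0.98$, (\ref{eq:rip}) holds and the iterations can be labeled regular or exceptional as follows. The exceptional iterations add at most $K/10$ covariates in total. Every regular iteration satisfies
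\begin{align}\label{eq:key}
\|\beta_D\|^2\le\kappa Q+\sum_{v\in S^\circ}\ob_v^2\,\mathbf 1\{\ob_v^2<16\mu^2\varrho\}.
\end{align}
\end{lem}

\begin{proof}
\emph{Auxiliary runs.} For $u\in S^\circ$, let $D_u$ consist of $u$ and its descendants in $S^\circ$. Let $\Pi_u$ be the projection of $\mathbb R^{D_u}$ onto the orthogonal complement of $\beta_{D_u}$. The \emph{$u$-run} is the same algorithm with the same $\y$, after $u$ and all of its descendants have been deleted from the hierarchy. For $0\le t<K$, let $z^{u,t}$ be its residual, scaled to unit length, in the iteration that starts with $t$ covariates. Put $z^{u,t}=0$ if there is no such iteration or the residual vanishes.

Let $\X_{D_u}$ be the submatrix with columns in $D_u$. The Gaussian matrix $\X_{D_u}\Pi_u$ is independent of $\X\beta_{D_u}$, the other columns and $\varepsilon$. It is therefore independent of the $u$-run. Conditionally on that run, $G^{u,t}=\Pi_u\X_{D_u}^Tz^{u,t}$ is centered Gaussian with covariance at most the identity. Hence
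\[
\EE\exp(\|G^{u,t}_I\|^2/4)\le2^{L/2}\qquad\text{for each fixed $I\subseteq D_u$ of size $L$.}
\]

If $v\in S^\circ$ lies at least $L$ generations below its ancestor $u$, let $I(u,v)$ be the first $L$ nodes of the path from $u$ to $v$. Let $\Xi_v^t$ be the maximum of $\|G^{u,t}_{I(u,v)}\|^2$ over these $u$, or zero if there are none. There are fewer than $h'$ choices of $u$. By Jensen's inequality, $\Xi^t=k^{-1}\sum_{v\in S^\circ}\Xi^t_v$ satisfies $\EE\exp(\Xi^t/4)\le h'2^{L/2}$.

Call $t$ exceptional if $\Xi^t>4\log(1000h'\Delta^{2L})$. This has probability at most $\Delta^{-L}/1000$. Call an iteration of the actual run exceptional if its starting size is exceptional. A branch has at most $\Delta^L$ nodes, so these iterations add at most $K/1000$ covariates in expectation. With probability at least $0.99$ they add at most $K/10$. We intersect this event with that of Lemma~\ref{lem:rip}.

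\emph{A regular iteration.} Let $t=|S|$ be regular. Let $d$ be $\theta$ minus the least squares coefficients on $S$. Then $d\in V_{S\cup S^\circ}$, $\res=\widetilde\X d$ and $d_D=\beta_D$. By (\ref{eq:rip}),
\begin{align}\label{eq:gd}
\|g_D-\beta_D\|^2\le\delta^2\|d\|^2\le2\delta^2Q .
\end{align}

The set $D$ is the disjoint union of the sets $D_u$ over its top nodes $u$. Each such $u$ is outside $S$, so all branches chosen so far avoid $u$ and its descendants. The actual run has thus agreed with the $u$-run up to this iteration. Consequently
\[
g_{D_u}=\alpha_u\beta_{D_u}+\sqrt{Q/n}\;G^{u,t}
\]
for some number $\alpha_u$, which we take to be $1$ if $\beta_{D_u}=0$.

Let $H=\{v\in D:\ob_v^2\ge16\mu^2\varrho\}$. Then $S\cup H$ is a pattern, and it suffices to prove $\|\beta_H\|^2\le\kappa Q$. We divide $H$ into three parts.

\begin{itemize}
\item Let $H_1$ contain the nodes of $H$ in the first $L$ generations of their set $D_u$. It is a disjoint union of branches, so $\|g_{H_1}\|^2\le|H_1|\varrho\le\|\beta_{H_1}\|^2/16$. Then (\ref{eq:gd}) gives $\|\beta_{H_1}\|^2\le4\delta^2Q$.

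\item Let $H_2$ contain the other nodes of $H$ for which $\alpha_u<1/2$. For these $u$, orthogonality gives $\|g_{D_u}-\beta_{D_u}\|\ge\|\beta_{D_u}\|/2$. Then (\ref{eq:gd}) gives $\|\beta_{H_2}\|^2\le8\delta^2Q$.

\item For any remaining $v\in H\cap D_u$, the set $I=I(u,v)$ is a branch and $\alpha_u\ge1/2$. Therefore
\[
\frac{\sqrt L\,\ob_v}{4\mu}\ \ge\ \sqrt{L\varrho}\ \ge\ \|g_I\|\ \ge\ \frac{\sqrt L\,\ob_v}{2\mu}-\sqrt{\frac{Q\,\Xi_v^t}{n}} .
\]
So $\beta_v^2\le16\mu^2Q\,\Xi^t_v/(Ln)$, and these nodes contribute at most $16\mu^2kQ\,\Xi^t/(Ln)$.
\end{itemize}
Since $t$ is regular, the three contributions sum to at most $\kappa Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:up}}

Work on the event of Lemma~\ref{lem:key}, and put $Q^\circ=\|e\|_n^2$. Comparing the least squares fit on $S$ with $\beta_{S\cap S^\circ}$, and using (\ref{eq:pyth}), gives
\begin{align}\label{eq:Qup}
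Q\le\|e+\beta_D\|_n^2\le(1+\kappa)Q^\circ+2\|\beta_D\|^2 .
\end{align}
If $B$ is the chosen branch, adding $g_B/(1+\delta)$ to the coefficients lowers $Q$ by at least $\|g_B\|^2/(1+\delta)$. Hence every iteration lowers $Q$ by at least $|B|\varrho/2$.

\emph{Reaching the oracle's fit.} Let $p_1\le\dots\le p_l$ be the positive values of $\ob_v^2$, $v\in S^\circ$, with multiplicity. Let $F$ be the piecewise linear function with $F(p_1+\dots+p_j)=j$ for $0\le j\le l$. Its $j$th piece has slope $1/p_j$, and $0\le F\le k$. Define
\[
q=\tfrac12\big[(1-2\kappa)Q-(1+\kappa)Q^\circ\big].
\]
By (\ref{eq:Qup}), $q\le\|\beta_D\|^2-\kappa Q\le\sum_jp_j$. Each iteration lowers $q$ by at least $|B|\varrho/5$.

Consider a regular iteration that starts with $q>0$. By (\ref{eq:key}), $q$ is at most the sum of the $p_j$ that are below $16\mu^2\varrho$. So $F$ has slope at least $1/(16\mu^2\varrho)$ on $[0,q]$. If $q$ remains positive, the iteration lowers $F(q)$ by at least $|B|/(80\mu^2)$. Allowing for one last branch, regular iterations that start with $q>0$ add at most $81\mu^2k$ covariates. Once $q\le0$, we have $Q\le(1+4\kappa)Q^\circ\le2Q^\circ$.

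\emph{The remaining iterations.} Let $S_f$, $D_f$ and $Q_f$ be the final values. Suppose that $|S_f|\ge K$. Regular iterations that start with $q\le0$ then add at least $0.9K-81\mu^2k\ge64\mu^2k$ covariates. In each of them, (\ref{eq:key}) gives
\[
\varrho\ge\frac{\|\beta_{D_f}\|^2-2\kappa Q^\circ}{16\mu^2k}.
\]
Summing the decreases in $Q$, we obtain
\begin{align}\label{eq:final}
Q_f\le(1+8\kappa)Q^\circ-2\|\beta_{D_f}\|^2 .
\end{align}
If instead the algorithm stops because no branch remains, then $D_f=\emptyset$ and $Q_f\le Q^\circ$. So (\ref{eq:final}) holds in that case too.

\emph{The error.} Let $d=\theta-\hb^{LA}$, $e_1=e_{S_f}$ and $e_2=e-e_1$. We have the orthogonal decompositions
\[
e=e_2+e_1,\qquad d=e_2+d_{S_f}+\beta_{D_f},
\]
with all terms in $V_{S_f\cup S^\circ}$. Apply (\ref{eq:pyth}) to both, with $w=e_2$. This gives $Q^\circ-Q_f\le2\|e_1\|^2+4\delta^2\|e\|^2$. With (\ref{eq:final}) and $Q^\circ\le2\|e\|^2$, it follows that
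\[
\|\beta_{D_f}\|^2\le\|e_1\|^2+9\kappa\|e\|^2 .
\]
The normal equations say that $\langle d_{S_f},d\rangle_n=0$. By (\ref{eq:rip}), then, $\|d_{S_f}\|^2\le\delta^2\|d\|^2\le2\delta^2Q_f\le\kappa\|e\|^2$. Thus $\|d\|^2\le(1+10\kappa)\|e\|^2$. Subtracting $\sigma^2$ proves the proposition. \qed

\subsection{A Prior for the Lower Bound}

Suppose Assumption~\ref{asm:T} holds. Put
\[
m=2\lfloor k/(2h)\rfloor,\qquad b=\lfloor h/10\rfloor,\qquad h_0=\lceil\log_\Delta m\rceil,\qquad T_0=200T/m .
\]
Then $m\ge2$, $k/(2h)\le m\le k/h$, $bm\ge k/40$ and $h_0\le h/2$.

Fix $m$ \emph{base} nodes in generation $h_0$. The strict descendants of a base form its \emph{region}. Independently in each region we place a random \emph{core} attached to the base. A \emph{tail} is attached to the core. The tail is a path of $b$ nodes which, after its first node, always moves to the first child. Two laws for the core are given below. Under either, each region accounts for at most $h$ nodes, including its base and the ancestors of its base.

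Give the coefficient $\mu a$ to the tails, where $a>0$. Give the coefficient $a$ to the cores, the bases and their ancestors, and zero to all other nodes. Then $\beta\in\Theta(k,\mu)$. Set
\begin{align}\label{eq:s}
s^2=\sigma^2+\mu^2a^2bm/2\ \ge\ \sigma^2+\mu^2a^2k/80 .
\end{align}

\emph{From estimation to search.} Take any estimator with budget $T$. Extend it so that it finally requests the covariates with $|\hb_v|>\mu a/2$, provided there are at most $2k$ of them. The extended search makes at most $2T$ requests. Say that it \emph{reaches} a tail if it requests a node of that tail.

Suppose $\|\hb-\beta\|^2<\mu^2a^2bm/8$. Then fewer than $bm/2$ coordinates have error at least $\mu a/2$. So the final requests are made, and they omit fewer than $bm/2$ tail nodes. Therefore
\begin{align}\label{eq:reach}
\|\hb-\beta\|^2<\mu^2a^2k/320\quad\Longrightarrow\quad\text{more than $m/2$ tails are reached.}
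\end{align}

\emph{Unreached tails act as noise.} The columns of the tails form independent, identically distributed $n\times b$ blocks $Z_1,\dots,Z_m$, which enter $\y$ symmetrically. Condition on the support, on $\y$, on the other columns, and on the blocks of the tails reached so far. The remaining blocks are then exchangeable. The joint law of the support and the requests is thus unchanged if block $Z_j$ is assigned to the $j$th tail reached.

Use this assignment, and stop the search when it reaches tail number $m/2+1$, before that request is answered. The last $m/2$ blocks are never shown. Together with $\sigma\varepsilon$ they contribute to $\y$ a vector $\zeta\sim N(0,s^2I_n)$, independent of all other columns. We call $\y$, the columns outside the tails, and $Z_1,\dots,Z_{m/2}$ the \emph{data}.

For a given region, let $E$ be the event that the stopped search reaches its tail using at most $T_0$ requests in that region. We will show that
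\begin{align}\label{eq:goal}
\PP(E)\le0.04\qquad\text{whenever}\qquad n\mu^2a^2k\le c\,s^2\psi .
\end{align}
In proving this we condition on the support in all other regions.

\subsection{Lemmas for the Two Cores}

\begin{lem}\label{lem:path}
Suppose $T/k\ge h$. Let the core be a uniformly random descending path of $h-b-h_0$ nodes, with the tail starting at the first child of its last node. Then (\ref{eq:goal}) holds.
\end{lem}

\begin{proof}
Let $\QQ$ be the law obtained by replacing the columns of the core with fresh independent columns, leaving $\y$ unchanged. Under $\QQ$, the requests up to the one that reaches the tail can be generated independently of the path. Any node belongs to the tail for at most one path. Since $\Delta^{h_0}\le\Delta m$ and $h$ is large,
\[
\QQ(E)\le T_0\Delta^{b+h_0-h}\le200\Delta^{1-0.4h}\le\Delta^{-h/3}.
\]
The Kullback--Leibler divergence between the joint laws of the path and the data is
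\[
\mathrm{KL}(\PP,\QQ)=\frac n2\log\left(1+\frac{(h-b-h_0)a^2}{s^2}\right)\le\frac{nha^2}{2s^2}.
\]
Data processing gives $\PP(E)\log(1/\QQ(E))\le\mathrm{KL}(\PP,\QQ)+\log2$. Hence
\[
\PP(E)\le\frac{3na^2}{2s^2\log\Delta}+\frac3h .
\]
Here $\psi\le2\mu^2k\log\Delta$, so the right side is at most $3c+3/h\le0.04$.
\end{proof}

Now suppose $T/k<h$. For an absolute constant $C_1\ge4$ chosen below, put
\[
J=\left\lceil C_1\frac{\log(T/k)}{\log\Delta}\right\rceil,\qquad N=\lfloor b/J\rfloor .
\]
We have $J\le3C_1\log h$. Once $C_1$ is fixed and $h$ is large, $N\ge\max\{\sqrt h,\ h/(40J)\}$.

The second core is a binary tree whose vertices are \emph{segments}. A segment is a descending path of $J$ nodes. Its first node is prescribed, and its other $J-1$ steps are independent and uniform. The prescribed nodes are called \emph{slots}. The first child of the base is a slot, and so are the first two children of the last node of each segment.

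A binary tree of $N$ segments has $N+1$ empty slots. By the formula for the Catalan numbers, there are $\binom{2N}{N}$ choices of a binary tree with one marked empty slot. Choose one uniformly, and start the tail at the marked slot. The segments between the base and the tail form the \emph{spine}. Let $\ell$ be their number.

For a segment $j$ on the spine, let $\QQ_j$ be the law of the data, given the support, after the columns of $j$ are replaced with fresh ones and $\y$ is left unchanged. Let $\phi_t$ be the $N(0,tI_n)$ density. The likelihood ratio of $\QQ_j$ to the true conditional law is
\[
\Lambda_j=\frac{\phi_{s^2+Ja^2}\big(\zeta+a\sum_{v\in j}\x_v\big)}{\phi_{s^2}(\zeta)} .
\]
Here $\zeta$ is viewed as a function of the support and the data. Put $W=\sum_j\Lambda_j$, summed over the spine.

\begin{lem}\label{lem:W}
Let $\gamma=Ja^2/s^2$. If $n\gamma\le(\log N)/16$ and $N$ exceeds an absolute constant, then $\PP(W<\sqrt N/20)\le0.02$.
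\end{lem}

\begin{proof}
A marked tree with $\ell=i$ is specified by $i$ turns, left or right, and an ordered forest of $i$ binary trees with $N-i$ vertices in all. There are $\frac{i}{2N-i}\binom{2N-i}{N}$ such forests, by the usual formula for powers of the Catalan generating function. Also
\[
\binom{2N-i}{N}\Big/\binom{2N}{N}=\prod_{t<i}\frac{N-t}{2N-t}\le2^{-i}.
\]
So $\PP(\ell=i)\le i/N$, and $\PP(\ell<\sqrt N/10)\le0.01$.

By (\ref{eq:s}), $\gamma\le J/b\le1/N$. Condition on the support. Given $\zeta$, the $\Lambda_j$ are independent, with mean $\phi_{s^2(1+2\gamma)}(\zeta)/\phi_{s^2}(\zeta)$. We have $\EE\Lambda_j=1$. With $\gamma'=\gamma/(1+\gamma)$, Gaussian integration gives, for $j\ne j'$,
\[
\EE\Lambda_j^2=\left(\frac{1-\gamma'}{\sqrt{1-4\gamma'}}\right)^{n}\le\exp(4n\gamma),
\qquad
\EE\Lambda_j\Lambda_{j'}=(1-4\gamma^2)^{-n/2}\le\exp(4n\gamma^2).
\]
For any support with $\ell\ge\sqrt N/10$, it follows that
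\[
\mathrm{Var}(W/\ell)\le10N^{-1/4}+N^{1/(4N)}-1 .
\]
This tends to zero. By Chebyshev's inequality, $W\ge\ell/2$ with conditional probability at least $0.99$.
\end{proof}

The next lemma is the regrafting step. Once a segment is invisible, the part of the pattern below it could equally well hang from any empty slot of the remaining tree.

\begin{lem}\label{lem:graft}
Let $\eta=T_0/(N\Delta^{J-1})$. Then $\EE[W\mathbf 1_E]\le C\eta^{1/4}\sqrt N$.
\end{lem}

\begin{proof}
The left side is the average of $\sum_j\QQ_j(E)$ over the support. Cut the tree just above segment $j$. This is a bijection between marked trees with a chosen spine segment and triples consisting of:
\begin{itemize}
\item an upper tree with $i$ segments, for some $0\le i\le N-1$;
\item one of its $i+1$ empty slots;
\item a marked lower tree with $N-i$ segments, whose root is $j$.
\end{itemize}
For each $i$ there are $\binom{2i}{i}\binom{2N-2i}{N-i}$ triples, each of weight $1/\binom{2N}{N}$.

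Fix both trees and the steps of every segment except $j$. The slot and the steps of $j$ remain uniform. So the last node $w$ of segment $j$ is uniform on $(i+1)\Delta^{J-1}$ nodes, none of which is an ancestor of another.

Compare the search under $\QQ_j$ with a second search, which has the same $\y$ but receives fresh columns for all nodes of the region outside the upper tree. Couple them to receive the same answers until a strict descendant of $w$ is requested. The requests of the second search are independent of $w$. This is because the lower tree enters its observations only through a Gaussian term in $\y$, whose variance depends only on $i$.

Each node is a strict descendant of at most one possible value of $w$, and $E$ requires a request for such a descendant. The average of $\QQ_j(E)$ over $w$ is therefore at most
\[
\min\left\{1,\frac{T_0}{(i+1)\Delta^{J-1}}\right\}\le\left(\frac{\eta N}{i+1}\right)^{1/4}.
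\]
Using $\binom{2i}{i}\le4^i/\sqrt{i+1}$ and $\binom{2N}{N}\ge4^N/(2\sqrt N)$, we obtain
\[
\EE[W\mathbf 1_E]\le2\sqrt N(\eta N)^{1/4}\sum_{i=0}^{N-1}(i+1)^{-3/4}(N-i+1)^{-1/2}\le C\eta^{1/4}\sqrt N . \qedhere
\]
\end{proof}

\subsection{Proofs of Proposition~\ref{prp:low} and Theorem~\ref{thm:main}}

We first verify (\ref{eq:goal}) when $T/k<h$. We have $T_0\le400hT/k$, $N\ge h/(40J)$, $J\le2\Delta^{J/2}$ and $2\le\Delta\le T/k$. Hence
\[
\eta\le32000\,(T/k)\,\Delta^{1-J/2}\le32000\cdot2^{\,2-C_1/2}.
\]
Fix $C_1$ so that the bound of Lemma~\ref{lem:graft} is at most $\sqrt N/1000$.

In the present case $\psi\le4C_1\mu^2k(\log h)/J$. The condition in (\ref{eq:goal}) thus gives $n\gamma\le4cC_1\log h$. This is at most $(\log N)/16$ for small $c$, since $N\ge\sqrt h$. By Lemmas~\ref{lem:W} and~\ref{lem:graft},
\[
\PP(E)\le\PP\big(W<\sqrt N/20\big)+\frac{20}{\sqrt N}\,\EE[W\mathbf 1_E]\le0.04 .
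\]
Together with Lemma~\ref{lem:path}, this proves (\ref{eq:goal}) in all cases.

At most $m/100$ regions receive more than $T_0$ requests. So if more than $m/2$ tails are reached, the event $E$ occurs in at least $0.49m$ regions. By Markov's inequality, this has probability below $0.1$. By (\ref{eq:reach}), for some $\beta\in\Theta(k,\mu)$,
\[
\PP\big(\|\hb-\beta\|^2\ge\mu^2a^2k/320\big)\ge0.9 .
\]
Thus $R(T)\ge\mu^2a^2k/320$ for every $a>0$ satisfying the condition in (\ref{eq:goal}). When $\sigma>0$, (\ref{eq:s}) shows that the condition holds for $\mu^2a^2k=c\sigma^2\psi/n$. When $n\le c\psi/80$, it holds for every $a$, whatever $\sigma$ is. This proves Proposition~\ref{prp:low}.

For Theorem~\ref{thm:main}, suppose $T\ge402^2\mu^4\Delta k$. Let $L$ be the largest integer with $402\mu^2k\Delta^L\le T$. Then $L\ge1$, and $\hb^{LA}$ has budget $T$ by (\ref{eq:budget}). Moreover $\Delta^{2L}\ge\Delta^{L+1}\ge\sqrt{T/k}$, so $\psi_L\le4\psi$. For $\beta\in\Theta(k,\mu)$ and $n\ge C\psi$, Proposition~\ref{prp:up} gives $\|\hb^{LA}-\beta\|^2\le C\sigma^2\psi/n$ with probability $0.98$. The lower bounds are Proposition~\ref{prp:low}, and the operation count is in Appendix A. \qed

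\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Baraniuk, R., Cevher, V., Duarte, M. and Hegde, C. (2010). Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory} 56.
\item Barik, A., Honorio, J. and Tawarmalani, M. (2017). Information theoretic limits for linear prediction with graph-structured sparsity. arXiv:1701.07895.
\item Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. \emph{Ann. Statist.} 41.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1.
\item Duarte, M., Wakin, M. and Baraniuk, R. (2005). Fast reconstruction of piecewise smooth signals from incoherent projections. \emph{Proc. SPARS}.
\item Gilbert, A., Li, Y., Porat, E. and Strauss, M. (2012). Approximate sparse recovery: optimizing time and measurements. \emph{SIAM J. Comput.} 41.
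\item Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. \emph{J. Amer. Statist. Assoc.} 109.
\item Hegde, C., Indyk, P. and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory} 61. arXiv:1406.1579.
\item Huang, J., Zhang, T. and Metaxas, D. (2011). Learning with structured sparsity. \emph{J. Mach. Learn. Res.} 12. arXiv:0903.3002.
\item Jacobs, I. and Berlekamp, E. (1967). A lower bound to the distribution of computation for sequential decoding. \emph{IEEE Trans. Inform. Theory} 13.
\item La, C. and Do, M. (2006). Tree-based orthogonal matching pursuit algorithm for signal reconstruction. \emph{Proc. ICIP}.
\item Pemantle, R. (2009). Search cost for a nearly optimal path in a binary tree. \emph{Ann. Appl. Probab.} 19.
\item Percival, D. (2011). Structured, sparse aggregation. arXiv:1111.4494.
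\item Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} 39.
\item She, Y., Wang, Z. and Jiang, H. (2018). Group regularized estimation under structural hierarchy. \emph{J. Amer. Statist. Assoc.} 113. arXiv:1411.4691.
\item Soni, A. and Haupt, J. (2014). On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. \emph{IEEE Trans. Inform. Theory} 60. arXiv:1306.4391.
\item Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
\item Tropp, J. and Gilbert, A. (2007). Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory} 53.
\item Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.
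\item Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory} 57.
\end{list}

\end{document}
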